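# Nash's Second Proof and Evolutionary Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

In his thesis Nash proved the existence of equilibria with a map that gives weight only to replies within $\varepsilon$ of the best. We study the differential equation of this map for symmetric two person games. In a negative definite game with at most nine strategies its rest point is unique, and it is globally stable if the payoff matrix is also symmetric. Both statements fail from ten strategies on. For a nonsymmetric matrix, an interior ESS can be destabilized with three strategies. Over all games with $n\ge7$ strategies, payoffs in $[-1,1]$ and an interior ESS, the worst long run gain from deviating is $\varepsilon^{\Theta(1/n)}$ as $\varepsilon\to0$. The lower bound holds on open sets of initial conditions, in games that depend on $\varepsilon$.

## 1 Introduction

Hofbauer (2000) matched Nash's three existence proofs with three game dynamics, and showed that an interior evolutionarily stable strategy (ESS) is globally stable for each of them, up to a small displacement in the smoothed case. For the second proof the match involves a substitution. He records the approximate best reply map of Nash's (1950) thesis, but proves his theorem for the logit map and other maximizers of perturbed payoffs. Does the theorem hold for the map that Nash actually wrote down?

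This seems not to have been asked. We show that part of the theorem survives, for exactly as long as there are at most nine strategies. In general stability fails, and the failure need not be of size $\varepsilon$. At a rest point no player can gain more than $\varepsilon$ by deviating. Yet for every $\gamma>0$, with $O(1/\gamma)$ strategies and $\varepsilon$ small, there are games with payoffs in $[-1,1]$ and an interior ESS in which this gain stays above $\varepsilon^\gamma$ along an open set of orbits.

Two lines of earlier work are close. Friedman (1991) observed that monotone dynamics need not respect an ESS. Hofbauer and Sandholm (2009) proved convergence in negative semidefinite games under an integrability condition, and designed a nonintegrable rule that cycles in rock–paper–scissors; see also Sandholm (2014). These papers do not treat Nash's map or the worst size of the cycles.

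The second line concerns fictitious play in zero-sum games. Our upper bound adapts the induction of Robinson (1951) and Shapiro (1958). Slow convergence was shown by Daskalakis and Pan (2014), who nest games recursively and use adversarial tie-breaking. Wang (2025) and, for arbitrarily slow polynomial rates, Abernethy, Lazarsfeld and Wibisono (2026) removed the dependence on tie-breaking. We too nest games. Their orbits converge, however, while we need attracting periodic orbits of a given Lipschitz equation. This requires control of all the Floquet multipliers.

Section 2 introduces the dynamics. Sections 3 and 4 treat uniqueness and stability. The bounds on the long run gain are stated in section 5, and the construction is given in section 6. Section 7 extends it to more general maps.

## 2 Nash's map

Let $A$ be an $n\times n$ payoff matrix, $\Delta$ the probability simplex, $\mathbf 1=(1,\dots,1)$ and $\mathbb R^n_0=\mathbf 1^\perp$. The game is *negative definite* if
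$$\xi\cdot A\xi<0\qquad\text{for all }\xi\in\mathbb R^n_0,\ \xi\ne0,\tag{1}$$
and *negative semidefinite* if the weak inequality holds. A game with (1) has a unique equilibrium, which is an ESS. An interior equilibrium is an ESS if and only if (1) holds, see Hofbauer (2000, section 4). Games with $A=A^T$ are *partnership games*. The gain from deviating is
$$V(x)=\max_i(Ax)_i-x\cdot Ax .$$

Nash's reply to a payoff vector $\pi$, as given in Hofbauer (2000, eq. (5)), is
$$N_\varepsilon(\pi)_i=\frac{c_i}{\sum_jc_j},\qquad c_i=[\pi_i-\max_j\pi_j+\varepsilon]_+ .\tag{2}$$
This map is Lipschitz, and ignores a constant added to all payoffs. We study
$$\dot x=N_\varepsilon(Ax)-x.\tag{3}$$
The rest points of (3) are called $\varepsilon$*-equilibria*. They exist by Brouwer's theorem and satisfy $V\le\varepsilon$.

Suppose that $\pi$ has a unique largest component $\pi_m$, and that no component equals $\pi_m-\varepsilon$. With $b=N_\varepsilon(\pi)$ we have $\sum c_j=\varepsilon/b_m$. Hence $DN_\varepsilon(\pi)=\varepsilon^{-1}J(b)$, where
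$$J(b)\eta=b_m\big(w-(\mathbf 1\cdot w)\,b\big),\qquad w_i=\begin{cases}\eta_i-\eta_m&\text{if }b_i>0,\\0&\text{otherwise.}\end{cases}\tag{4}$$
For perturbed best replies the corresponding matrix is symmetric and positive definite on $\mathbb R^n_0$, which is the basis of Hopkins' (1999) stability theorem. The matrix $J(b)$ can lack both properties.

## 3 Nine strategies

**Lemma 3.1** *The inequality $(\pi-\pi')\cdot(N_\varepsilon(\pi)-N_\varepsilon(\pi'))\ge0$ holds for all $\pi,\pi'\in\mathbb R^n$ if and only if $n\le9$.*

*Proof.* By (4),
$$\eta\cdot J(b)\eta=b_m\big(|w|^2-(f\cdot w)(g\cdot w)\big),\qquad f=\mathbf 1-e_m,\quad g=b-b_me_m.\tag{5}$$
The eigenvalues of $fg^T+gf^T$ are at most $f\cdot g+|f||g|$. Here $f\cdot g=1-b_m$, and for $n\le9$
$$|f|^2|g|^2\le(n-1)b_m(1-b_m)\le 8b_m(1-b_m)=(1+b_m)^2-(3b_m-1)^2 .$$
Thus $f\cdot g+|f||g|\le2$, strictly if $n\le8$, and (5) is nonnegative. Integration gives the inequality on every segment not contained in one of the finitely many hyperplanes where (4) fails. Continuity gives the rest.

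For $n\ge10$ take $w=(0,3,3,1,\dots,1)$. Let $b$ be an interior point near $(\frac13,\frac13,\frac13,0,\dots,0)$ whose first component is strictly the largest. Then $b=N_\varepsilon(\varepsilon b/b_1)$, and the bracket in (5) is close to $(n+15)-2(n+3)=9-n$. So
$$w\cdot J(b)w<0.\tag{6}$$
$\square$

**Theorem 3.2** *Let $\varepsilon>0$. A game with (1) and $n\le9$ has exactly one $\varepsilon$-equilibrium. If moreover $A=A^T$, it is globally asymptotically stable for (3). For each $n\ge10$ there is a partnership game with (1) that has more than one $\varepsilon$-equilibrium.*

*Proof.* Let $n\le 9$. For two $\varepsilon$-equilibria the lemma gives $(x-x')\cdot A(x-x')\ge0$, so they coincide. Call this point $x_\varepsilon$. If $A=A^T$, then $W=-(x-x_\varepsilon)\cdot A(x-x_\varepsilon)$ satisfies
$$\dot W=-2\big(N_\varepsilon(Ax)-N_\varepsilon(Ax_\varepsilon)\big)\cdot A(x-x_\varepsilon)-2W\le-2W .$$

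Let $n\ge10$, take $b,w$ from (6), and rescale $w$ so that $w\cdot J(b)w=-2$. Put $B=-ww^T-\delta I$ with $\delta>0$ small. On $\mathbb R^n_0$ the matrix $J(b)B$ has one eigenvalue near $2$ and all others near $0$. The partnership game
$$A=\varepsilon(B+d\mathbf 1^T+\mathbf 1d^T),\qquad d=b/b_1-Bb,$$
satisfies (1). The point $b$ is a fixed point of $x\mapsto N_\varepsilon(Ax)$ with index $\operatorname{sign}\det(I-J(b)B)=-1$. The total index on $\Delta$ is $1$, so there is another fixed point. $\square$

## 4 Unstable ESS

**Theorem 4.1** *(a) Let $n\ge3$. Let $\hat x$ be an interior point with a unique largest component, whose other components are not all equal. There is a game with ESS $\hat x$ in which, for all small $\varepsilon$, the $\varepsilon$-equilibrium is unique and linearly unstable.*

*(b) For each $n\ge10$ there is a partnership game with an interior ESS which has the same property.*

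*Proof.* Consider any interior ESS $\hat x$ whose first component is strictly the largest. Since $V\le\varepsilon$ at the $\varepsilon$-equilibria, they all tend to $\hat x$ as $\varepsilon\to0$. Near $\hat x$ they are the solutions of
$$(Ax)_i-(Ax)_1=\varepsilon(x_i/x_1-1),\qquad i=2,\dots,n.$$
By (1) and the implicit function theorem there is only one, $x_\varepsilon$. The Jacobian there is $\varepsilon^{-1}J(x_\varepsilon)A-I$. So it suffices to give $J(\hat x)A$ an eigenvalue with positive real part.

(a) Number the strategies so that $\hat x_1$ is largest. The vectors $\hat x,\mathbf 1,e_1$ are independent. Choose $f,g\perp\hat x$ with $f_1=0$ and $f\cdot\mathbf 1=g_1=1$. Then $K=fg^T-gf^T$ has $K\hat x=0$ and $(K\mathbf 1)_1=-1$. From $J(\hat x)=\hat x_1(I-\hat x\mathbf 1^T)(I-\mathbf 1e_1^T)$ we get $\operatorname{tr}J(\hat x)K=\hat x_1>0$. Take $A=K-\delta\operatorname{diag}(1/\hat x_i)$ with $\delta>0$ small.

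(b) With $b$ and $B$ from the last proof, take $A=B+d\mathbf 1^T+\mathbf 1d^T$, where now $d=-Bb$. Its ESS is $b$. $\square$

An example is
$$A=\begin{pmatrix}-2&10&-20\\-10&-3&30\\20&-30&-6\end{pmatrix},\qquad \hat x=\left(\tfrac12,\tfrac13,\tfrac16\right).$$
On the plane $\mathbb R^3_0$ the matrix $J(\hat x)A$ has trace $\frac12$. Its determinant is positive, as both factors are definite. Hence $x_\varepsilon$ is a source for small $\varepsilon$. By the Poincaré–Bendixson theorem, every other solution approaches a periodic orbit.

## 5 How far from equilibrium?

In a negative semidefinite game the logit dynamics converges to a point with $V\le\varepsilon\log n$, by Hofbauer (2000, Theorem 4.2). For (3) we have a much weaker guarantee.

**Theorem 5.1** *Let $A$ be negative semidefinite, with $n\ge2$ and $|a_{ij}|\le1$, and let $\varepsilon\le1$. Every solution of (3) satisfies*
$$\limsup_{t\to\infty}V(x(t))\le8(n-1)\,\varepsilon^{1/(n-1)}.$$

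*Proof.* Fix $t_0$. For $s=e^{t-t_0}\in[1,2]$ put $z=sx$, $U=Az$ and $H=\max_iU_i$. Then $dz/ds=N_\varepsilon(Ax)$. This is supported on the *eligible* strategies, by which we mean those with $H-U_i\le2\varepsilon$.

The function $Q(z)=z\cdot Az/\sum z_i$ is concave and homogeneous on the positive orthant, hence superadditive. Therefore
$$g[s,s']=H(s')-H(s)-Q(z(s')-z(s))$$
is subadditive under concatenation of intervals. Since $sV=H-Q(z)$, we also have
$$2V(x(t_0+\log2))-V(x(t_0))\le g[1,2].\tag{7}$$

Let $\nu=\lfloor\varepsilon^{-1/(n-1)}\rfloor$ and $\ell_m=\nu^{m-n}\ge\varepsilon$ for $1\le m\le n$. We claim that $g\le4(m-1)\ell_m/\nu$ on any interval of length $\ell_m$ in which at most $m$ strategies are ever eligible. For $m=1$ we have $g=0$.

For $m>1$ cut the interval, which starts at $s$, into $\nu$ blocks of length $\ell_{m-1}$. Suppose that in some block $m$ strategies are eligible, and let $s'$ be the end of the last such block. Every strategy used in $[s,s']$ then satisfies
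$$U_i(s')\ge H(s')-2\varepsilon-2\ell_{m-1},\qquad U_i(s)\le H(s).$$
Now $Q(z(s')-z(s))$ is an average of $U_i(s')-U_i(s)$ over these strategies, so $g[s,s']\le4\ell_{m-1}$. The induction hypothesis applies to all later blocks, and to all blocks if there is no such $s'$. Adding up proves the claim.

For $m=n$ we get $g[1,2]\le4(n-1)/\nu\le8(n-1)\varepsilon^{1/(n-1)}$. Now iterate (7). $\square$

Our main result is that the order $1/n$ of this exponent is correct.

**Theorem 5.2** *Let $k\ge1$, $n\ge4k+3$ and $\gamma>1/(k+1)$. For every sufficiently small $\varepsilon$ there is an $n\times n$ game with $|a_{ij}|\le1$ and an interior ESS, and a nonempty open set of initial conditions, for which the solutions of (3) satisfy*
$$V(x(t))\ge\varepsilon^\gamma\qquad\text{for all }t\ge0.$$
*The inequality persists under small perturbations of the game.*

The idea is as follows. Under (2) the population changes from one strategy to the next slightly too early or too late. With duplicated strategies these errors need not cancel around a cycle, and they drive an outward spiral. We then place a long piece of this spiral inside a single change of strategy of a larger cycle. There it acts as a much larger error, and the step can be repeated.

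## 6 Wheels within wheels

In this section the objects depend on $\varepsilon$, but the number of strategies does not. The symbols $O,o,\ll,\asymp$ refer to $\varepsilon\to0$.

### 6.1 Polygons

We use the Hamiltonian view of zero-sum best reply dynamics, see van Strien (2009). A *configuration* in a symplectic vector space $(E,\omega)$ is a finite set of *types*. Type $i$ has a position $p_i=O(1)$ in $E$, a bonus $d_i=o(1)$, and a multiplicity $m_i$. The associated zero-sum game has $m_i$ identical strategies of type $i$, and payoffs
$$a_{ij}=\omega(p_i,p_j)+d_i-d_j .$$
Put $y=\sum x_ip_i$, summed over all strategies, and $\pi_i(y)=\omega(p_i,y)+d_i$. Then $(Ax)_i=\pi_i(y)-d\cdot x$, and (3) projects to
$$\dot y=\sum_iN_\varepsilon(\pi(y))_i\,p_i-y.\tag{8}$$
We consider (8) on all of $E$, and use the variables $s=e^t$, $Y=sy$ and $U_i=s\pi_i(y)$. A shift of $t$ becomes a rescaling $Y(s)\mapsto cY(s/c)$. While only type $i$ is used,
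$$\frac{dY}{ds}=p_i,\qquad \frac{dU_i}{ds}=d_i,\qquad\frac{d}{ds}(U_j-U_i)=a_{ji}.\tag{9}$$

Suppose that only types $i$ and $j$ are used, with $a=a_{ji}>\varepsilon$. Whatever their weights, $g=\pi_j-\pi_i$ obeys $\dot g=a-g$, so $s(a-g)$ is constant. As $g$ crosses $[-\varepsilon,\varepsilon]$, the total weight $\chi(g/\varepsilon)$ of type $j$ rises from $0$ to $1$. The net displacement of $Y$ is therefore exactly that of a sudden change from $p_i$ to $p_j$ at the *threshold* $g=\sigma$, defined by
$$\int_\sigma^\varepsilon\frac{dg}{(a-g)^2}=\int_{-\varepsilon}^\varepsilon\frac{\chi(g/\varepsilon)\,dg}{(a-g)^2}.$$
The ratio $\sigma/\varepsilon\in(-1,1)$ is a smooth function of $\varepsilon/a$. Its value at $\varepsilon/a=0$ is $1-\int_{-1}^1\chi=h(m_j/m_i)$, where
$$h(\mu)=\int_0^1\Big(\frac{u}{\mu+u}-\frac{\mu u}{1+\mu u}\Big)du=\frac{\log(1+\mu)}{\mu}-\mu\log\Big(1+\frac1\mu\Big).\tag{10}$$

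A *polygon* is a continuous path $Y(s)$, with $s=1+o(1)$ throughout, made of two or more *legs*. On each leg $dY/ds=p_i$ for some type $i$, the *leader*. At a *corner* $i\to j$ the difference $\pi_j-\pi_i$ must equal the threshold. We write $H$ for the value of $U_i$ at the leader, and call $H-U_l$ the *lag* of type $l$. At a corner $H$ jumps by $\sigma s$.

A polygon is *clean* if, uniformly over its corners and end points:

* the speeds $a_{ji}$ at corners $i\to j$ are bounded below by a positive constant;
* every type that does not lead an adjacent leg has lag $\gg\varepsilon$.

**Lemma 6.1** *The legs of a clean polygon have duration $\gg\varepsilon$. The polygon coincides with a solution of (8), except in intervals of length $O(\varepsilon)$ around its corners. Near this solution the final value of $Y$ depends smoothly on the initial value. The derivative, called the monodromy, is the product over the corners $i\to j$ of the symplectic maps*
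$$\xi\mapsto\xi+\frac{\omega(v,\xi)}{a_{ji}-\sigma}\,v,\qquad v=p_j-p_i.\tag{11}$$
*It carries the initial value of $Z=sp_{\rm leader}-Y$ to the final value.*

*Proof.* Since $A$ is skew, the predecessor and the successor of a leader are different types. So on each leg some lag changes between $O(\varepsilon)$ and $\gg\varepsilon$, which gives the first claim.

Lags are affine on legs. Hence away from the corners only the leader is used. Near a corner $i\to j$ only $i$ and $j$ are used, and this remains true within distance $O(\varepsilon)$ of the polygon. By the definition of $\sigma$, the solution rejoins the polygon after each corner.

The same holds for nearby initial values, with the same sequence of leaders. A variation $\xi$ of $Y$ advances a corner by $\omega(v,\xi)/(a_{ji}-\sigma)$, which gives (11). Finally $Z$ is constant on legs. At a corner it jumps by $sv$, and $\omega(v,Z)=s(a_{ji}-\sigma)$. $\square$

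### 6.2 Wheels

Let $E=P\oplus F$ be a symplectic orthogonal sum, where $P$ is a plane containing vectors $u_1,u_2,u_3$ with
$$u_1+u_2+u_3=0,\qquad\omega(u_{i+1},u_i)=1\quad(i\bmod3).$$
A configuration is a *wheel* of *width* $T=o(1)$ and *gain* $G>0$ if the following hold.

**(W1)** Three types $1,2,3$ have the positions $u_1,u_2,u_3$. The $P$-component of every other position is $(1-\beta)u_1+\beta u_2$ with $\beta\in\{\frac14,\frac34\}$. All bonuses are $O(T)$.

**(W2)** The configuration without type 3 has a clean polygon, the *passage*, with first leader 1, last leader 2, and both end points in $P$. On it $s-1$ and $Y$ are $O(T)$.

**(W3)** The corners of the passage, together with corners $2\to3$ and $3\to1$, are $O(G/\varepsilon)$ in number. Their thresholds add up to $G$.

**(W4)** The monodromy of the passage preserves $F$, and its eigenvalues on $F$ have modulus one.

By (W3) and Lemma 6.1, $\varepsilon=O(G)$ and $G\ll T$.

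Put $f=u_2-u_1$. Then $\omega(p_l,f)=-1$ for all $l\ne3$, so the monodromy of the passage fixes $f$. It also sends the initial value of $Z$ to the final one. These lie in $P$, and equal $u_1+o(1)$ and $u_2+o(1)$. Hence it preserves $P$, where it tends to the map
$$u_1\mapsto u_2,\qquad u_2\mapsto u_3+3u_2.\tag{12}$$
Being symplectic, it has determinant one on $P$ and preserves $F$. This argument uses only (W1) and (W2). The corners $2\to3$ and $3\to1$ act trivially on $F$, and on $P$ they tend to the cyclic shifts of (12).

We now go once around the wheel. Let $T\ll r=O(\sqrt G)$. For $Y\in P$, (W1) gives
$$U_1+U_2+U_3=O(T),\qquad U_l=(1-\beta)U_1+\beta U_2+O(T)\quad(l\ne1,2,3).\tag{13}$$
Start in $P$ at a corner $3\to1$, with $H\asymp r$ and $s=1+o(1)$. Follow $u_1$ until $\pi_2-\pi_1$ reaches its value at the start of the passage. Continue with a copy of the passage, rescaled and translated by a multiple of $f$. Such a translation does not change the lags of types other than 3. Then follow $u_2$ to a corner $2\to3$, and $u_3$ to a corner $3\to1$. We call this a *round*.

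By (9) and (13) each of its three long legs lasts $(3+o(1))H$, and the round stays within $o(r)$ of the triangle $\max_i\omega(u_i,Y)=H$ in $P$. During the passage type 3 has lag $\asymp r$. At the other two corners so do all types not involved. Hence any piece of successive rounds with $H\asymp r$ and $s=1+o(1)$, cut at the middles of two long legs, is clean.

In one round $H$ changes by $\sum\sigma s+\int d_{\rm leader}\,ds$. The sum is $(1+o(1))G$ by (W3), and the integral is $O(Tr)=o(G)$. So one round produces the increments
$$\delta s=(9+o(1))H,\qquad\delta H=(1+o(1))G.\tag{14}$$
These estimates are uniform for $H/r$ in a compact subset of $(0,\infty)$.

**Lemma 6.2** *For a wheel with $T\ll\sqrt G$, equation (8) has an asymptotically stable periodic orbit on which $\max_i\pi_i=(\frac13+o(1))\sqrt G$.*

*Proof.* The points $y\in P$ at which a corner $3\to1$ occurs form a line, with coordinate $\eta=\pi_1(y)$. For $\eta\in[\frac14\sqrt G,\sqrt G]$ a round induces the continuous map
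$$\eta\mapsto\frac{\eta+(1+o(1))G}{1+(9+o(1))\eta}.$$
It has a fixed point, with $9\eta^2=(1+o(1))G$. This gives a periodic orbit, of period $\log\Lambda>0$ say.

The monodromy over one period, taken from the middle of a long leg, sends $Z$ to $\Lambda Z$. Its eigenvalues on $P$ are therefore $\Lambda$ and $\Lambda^{-1}$. Those on $F$ have modulus one. Since $y=Y/s$, the Floquet multipliers are $1$, $\Lambda^{-2}$, and numbers of modulus $\Lambda^{-1}$. $\square$

The first wheel has $F=0$ and only the types $1,2,3$, with zero bonuses and multiplicities $1,3,2$. Its passage is a corner $1\to2$ at $s=1$, $Y=O(\varepsilon)$, between two legs of duration $T$. Any $T$ with $\varepsilon\ll T\ll1$ will do. Its gain is $(h_0+o(1))\varepsilon$, where by (10)
$$h_0=h(3)+h(\tfrac23)+h(\tfrac12)=\frac16\log\frac{3^{18}\,5^5}{2^{40}}=0.016\ldots>0.\tag{15}$$
So rock–paper–scissors with one rock, three papers and two scissors already has a stable cycle with $V\sim\frac13\sqrt{h_0\varepsilon}$.

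### 6.3 From one wheel to the next

**Lemma 6.3** *Given a wheel of width $T$ and gain $G$, and $r$ with $T\ll r\ll\sqrt G$, there is a wheel with four more strategies, of width $\tilde T=r^2/G$ and gain $(1+o(1))r$.*

*Proof. The spiral.* By (14) it takes $(1+o(1))r/G\to\infty$ rounds to raise $H$ from $r$ to $2r$. Their total duration is $O(\tilde T)=o(1)$, so (14) applies throughout. Note that $r\ll\tilde T$.

Cut out a clean polygon $\Gamma$, rescaled to an interval $[1,s_1]$. Let it start in the middle of a long leg led by 2, with $H\sim r$, and end in the middle of a long leg led by 3, with $H\sim2r$. Its end points $y_0=Y(1)$ and $y_1=Y(s_1)/s_1$ lie in $P$, and for $i=1,2,3$
$$(\omega(u_i,y_0))_i=r(-\tfrac12,1,-\tfrac12)+o(r),\qquad(\omega(u_i,y_1))_i=r(-1,-1,2)+o(r).$$
For a parameter $\kappa\in[\frac16,\frac15]$ put $q=\kappa s_1(y_0-y_1)/r\in P$. Then
$$(\omega(u_i,q))_i=\kappa(\tfrac12,2,-\tfrac52)+o(1).\tag{16}$$

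Let $M$ be the monodromy of $\Gamma$ on $P$. On a long leg led by $i$, use the basis $Z=u_i+o(1)$ and $X=u_{i+1}/\omega(u_{i+1},Z)$, for which $\omega(X,Z)=1$. The map from one long leg to the next has determinant one. By Lemma 6.1 and (12), in these bases it is $Z\mapsto Z$, $X\mapsto X+(3+o(1))Z$. These shears add up, so
$$M=\lambda\big(\omega(\,\cdot\,,u_2)\,u_3+o(1)\big),\qquad\lambda\to\infty.\tag{17}$$

*The new configuration.* Take a new plane $\tilde P$ with vectors $\tilde u_i$, and let $\tilde F=E$. Write $w_\beta=(1-\beta)\tilde u_1+\beta\tilde u_2$, so that $\omega(w_\beta,w_\alpha)=\beta-\alpha$.

An old type $i$ keeps its multiplicity. It receives the position $w_{1/4}+p_i-y_0$ and the bonus $\pi_i(y_0)=O(r)$. We add four types of multiplicity one: $\tilde1,\tilde2,\tilde3$ at $\tilde u_1,\tilde u_2,\tilde u_3$, and a type $*$ at $w_{3/4}+q$. The bonus of $\tilde3$ is zero.

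Define the new passage $\tilde Y$ by $\tilde Y(1)=0$ and the following leaders, where $s_2=s_1+r/\kappa$:

| interval | $[1-r,1]$ | $[1,s_1]$ | $[s_1,s_2]$ | $[s_2,s_2+r]$ |
|---|---|---|---|---|
| leader | $\tilde1$ | as on $\Gamma$ | $*$ | $\tilde2$ |

On $[1,s_1]$ the $E$-component of $\tilde Y$ is $Y(s)-sy_0$. By the choice of $q$ it returns to zero at $s_2$. Thus both end points lie in $\tilde P$, and $\tilde Y=O(\tilde T)$. Among old types, substitution shows that the entries $a_{ji}$ are unchanged, and so are the differences $U_j-U_i$ on $[1,s_1]$. Hence the corners of $\Gamma$ remain corners, with the same thresholds.

At the three new corners $\tilde1\to2$, $3\to*$ and $*\to\tilde2$, the products $\omega(\tilde p_j,\tilde p_i)$ of the new positions are, up to $o(1)$,
$$\tfrac14,\qquad\tfrac12(1+5\kappa),\qquad\tfrac14.\tag{18}$$
The corner condition is an equation for the difference $\delta$ of the two bonuses:
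$$\delta=-\omega(v,\tilde Y)/s+\sigma\big(\omega(\tilde p_j,\tilde p_i)+\delta\big).$$
Here $\sigma$ is regarded as a function of the speed, and its derivative is $O(\varepsilon^2)$. By the contraction principle there is a solution $\delta=O(\tilde T)$, continuous in $\kappa$. This determines the bonuses of $\tilde1$, $*$ and $\tilde2$ in turn, and (W1) holds.

*The passage is clean.* Order the types in four groups: $\tilde1$, the old types, $*$, $\tilde2$. If $j$ is in a later group than $i$, then $a_{ji}\ge\frac1{11}$ for small $\varepsilon$. Indeed, for $j=*$ and $i$ old, (16) and the old (W1) give $a_{*i}\ge\frac12-2\kappa-o(1)\ge\frac1{10}-o(1)$. In all other cases $a_{ji}\ge\frac14-o(1)$.

All legs have duration $\gg\varepsilon$, and lags jump by $O(\varepsilon)$ at corners. At the ends of the interval on which its group leads, a type has lag at least $-O(\varepsilon)$. As we move away from that interval, forwards or backwards in time, (9) shows that its lag grows by $\gg\varepsilon$ on every leg. On $[1,s_1]$ the old types have the lags they had on $\Gamma$. This proves (W2).

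*The gain.* The polygon $\Gamma$ consists of $(1+o(1))r/G$ complete rounds and at most two incomplete ones. The incomplete rounds and the five remaining corners contribute $O(G)=o(r)$ to the sum of the thresholds. So this sum is $(1+o(1))r$, and there are $O(r/\varepsilon)$ corners. This proves (W3).

*The choice of $\kappa$.* As shown in section 6.2, the new monodromy preserves $\tilde F=E$. The $\tilde P$-components of the vectors $v$ in (11) are all multiples of $\tilde u_2-\tilde u_1$, and so are $\omega$-orthogonal to each other. We may therefore compute the action on $E$ by replacing each $v$ with its $E$-component, keeping the denominators.

At the old corners this gives the old maps. At the new corners it gives maps $S_1,S_2,S_3$ with the vectors $u_2-y_0$, $q-u_3+y_0$ and $-q$, which all lie in $P$. Thus the action on $F$ is a power of the old one. The action on $P$ is $L=S_3S_2MS_1$, with $\det L=1$. By (16) and (18),
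$$S_2u_3=\frac{u_3+5\kappa q}{1+5\kappa}+o(1),\qquad S_3S_2u_3=\frac{u_3+15\kappa q}{1+5\kappa}+o(1).$$
In the limit $S_1$ only adds a multiple of $u_2$. So (17) gives
$$\frac{\operatorname{tr}L}{\lambda}=\omega(S_1S_3S_2u_3,u_2)+o(1)=\frac{1-30\kappa^2}{1+5\kappa}+o(1).$$
This is positive at $\kappa=\frac16$ and negative at $\kappa=\frac15$. All the estimates above are uniform in $\kappa$, so we may choose $\kappa$ with $\operatorname{tr}L=0$. The eigenvalues of $L$ are then $\pm\sqrt{-1}$, which proves (W4). $\square$

### 6.4 Proof of Theorem 5.2

As $\gamma>1/(k+1)$, we can choose
$$0<\alpha_1<\dots<\alpha_k<\gamma,\qquad\alpha_1+\dots+\alpha_{k-1}+2\alpha_k=1.$$
Put $r_0=\varepsilon$ and $r_j=\varepsilon^{-\alpha_j}r_{j-1}$. Then $r_j^2/r_{j-1}\ll r_{j+1}\ll1$ for $1\le j<k$, and $r_k=\sqrt{r_{k-1}}=\varepsilon^{\alpha_k}$.

Start from the first wheel, with width $\ll r_1$, and apply Lemma 6.3 with $r=r_1,\dots,r_{k-1}$. The $j$th wheel has $4j+2$ strategies, gain $\asymp r_{j-1}$ and width $\ll r_j$. Lemma 6.2 applies to the $k$th wheel. Let $A_0$ be its game and $\rho=\frac14\sqrt G\asymp\varepsilon^{\alpha_k}$. Fix $\varepsilon$ small. The periodic orbit has an open neighbourhood $\Omega$ on which
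$$\max_i\pi_i(y)-\max_i|d_i|>\rho>4\varepsilon.\tag{19}$$

Add $l=n-4k-2\ge1$ strategies by forming the skew matrix
$$K=\begin{pmatrix}A_0&-\theta(A_0\mathbf 1)\mathbf 1^T\\ \theta\,\mathbf 1(A_0\mathbf 1)^T&0\end{pmatrix},\qquad\theta>0.$$
It annihilates the interior point $\hat x$ proportional to $(\theta l\mathbf 1,\mathbf 1)$. So $\hat x$ is an ESS of $A=K-\delta\operatorname{diag}(1/\hat x_i)$ for every $\delta>0$. Taking first $\theta$ and then $\delta$ small, we make $A$ as close as we wish to $\operatorname{diag}(A_0,0)$.

Consider any game this close to $\operatorname{diag}(A_0,0)$. Let $\zeta$ be the total share of the added strategies, and let $y=\sum x_ip_i$, summed over the others. Suppose that $y\in\Omega$ and that $\zeta$ is small. By (19) the added strategies are not used, so $\dot\zeta=-\zeta$. Moreover $V(x)\ge\rho/2$, and $y$ satisfies (8) up to an error which is as small as we wish.

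By asymptotic stability, the orbit has a compact neighbourhood $\Omega_0$ which the flow of (8) keeps in $\Omega$ and, at some time $t_0$, maps into the interior of $\Omega_0$. By Gronwall's inequality both properties survive small errors on $[0,t_0]$. Iterating, we see that all solutions with $y(0)\in\Omega_0$ and $\zeta(0)$ small have $V\ge\rho/2$ for ever. These initial conditions contain a nonempty open set, because a periodic solution of (8) lies in the convex hull of the $p_i$.

Finally, the entries of $A$ are less in modulus than some $C$ independent of $\varepsilon$. Dividing $A$ and $\varepsilon$ by $C$ leaves (3) unchanged, and $\rho/(2C)\gg\varepsilon^\gamma$. $\square$

## 7 Other tolerance functions

The linear weights in (2) are not to blame. Let $\phi:[0,\infty)\to[0,\infty)$ be Lipschitz, with $\phi(0)=1$ and $\phi(u)=0$ for $u\ge1$. In (2) use
$$c_i=\phi\big((\max_j\pi_j-\pi_i)/\varepsilon\big).\tag{20}$$

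**Theorem 7.1** *Theorem 5.1 holds for (20). There is a number $n_\phi$ such that Theorem 5.2 holds for (20) with $n\ge4k+n_\phi$ in place of $n\ge4k+3$.*

*Proof.* The form of the weights entered only through (10) and (15). Now
$$h(\mu)=\int_0^1\Big(\frac{\phi(u)}{\mu+\phi(u)}-\frac{\mu\phi(u)}{1+\mu\phi(u)}\Big)du .$$
This function is bounded, with $h(1/\mu)=-h(\mu)$ and $h(2)<0$. Hence $h(\mu^2)\ne2h(\mu)$ for some $\mu\in\{2,4,16,\dots\}$. The multiplicities $(1,\mu,\mu^2)$ and $(\mu^2,\mu,1)$ give $h_0=\pm(2h(\mu)-h(\mu^2))$. One of the two provides a first wheel. $\square$

For the logit weights $\phi(u)=e^{-u}$, the same integral over $[0,\infty)$ equals $-\log\mu$. These values cancel around every cycle.

## 8 Conclusion

Nash's map and the logit map serve equally well for proving that equilibria exist, but their dynamics differ. Under Nash's map, negative definiteness guarantees a unique rest point, and its global stability in partnership games, exactly up to nine strategies. For $n\ge7$, the largest value of $\limsup V$ over games with payoffs in $[-1,1]$ and an interior ESS lies between
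$$\varepsilon^{1/\lfloor(n+1)/4\rfloor+o(1)}\qquad\text{and}\qquad8(n-1)\,\varepsilon^{1/(n-1)}$$
as $\varepsilon\to0$. For the logit dynamics it is at most $\varepsilon\log n$. We have not determined the exact exponent between these two bounds.
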